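# An elementary proof of the exponential inequality for the distribution function of the kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the exponential inequality of Giné and Nickl for $\|F_n^K(h)-F_n\|_\infty$, where $F_n^K(h)$ is the integrated kernel density estimator and $F_n$ is the empirical distribution function. The only probabilistic tools are the moment generating function of the binomial law and one union bound. The inequality is obtained under the original hypotheses, for the full range of bandwidths and deviations, and with explicit constants. The same argument bounds the distance for all smaller bandwidths simultaneously.

**Keywords** Kernel density estimator · Empirical distribution function · Exponential inequalities · Uniformity in bandwidth

**Mathematics Subject Classification** Primary: 62G07; Secondary: 60E15

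## 1 Introduction

Let $F_n$ be the empirical distribution function of $n$ independent observations with distribution function $F$, and let $F_n^K(h)$ be the distribution function of the kernel density estimator with bandwidth $h$. The main theorem of Giné and Nickl [4, Theorem 1] states that, if $F$ has a bounded density of Hölder smoothness $t\ge0$, the kernel has order $t+1$ and $h\ge(\log n)/n$, then $\sqrt n\|F_n^K(h)-F_n\|_\infty$ has Bernstein-type tails beyond a constant multiple of

$$\max\left(\sqrt{h\log(1/h)},\ \sqrt n\,h^{t+1}\right).\tag{1}$$

This is a counterpart for kernel estimators of the theorem of Kiefer and Wolfowitz [6] on monotone densities. Related results include Winter's [14] law of the iterated logarithm for $F_n^K(h)$, the uniform-in-bandwidth limit laws of Mason and Swanepoel [8,9], and an exponential bound for spline projections in [5].

The proof in [4] combines Talagrand's inequality [13] with a moment bound for empirical processes. That bound rests in turn on covering numbers of VC classes, symmetrization, chaining and the contraction principle. An alternative would be to start from the inequalities of Stute [12] and of Mason, Shorack and Wellner [7] for the oscillation modulus of the empirical process, which are themselves proved by means of maximal inequalities. In either case, the machinery serves to obtain the factor $\log(1/h)$ in (1), where a plain union bound would give $\log n$.

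The goal of this article is to show that the plain union bound already proves the whole theorem. The reason is the inequality

$$\log n=(2t+1)\log(1/h)+\log(nh^{2t+1})\le(2t+1)\log(1/h)+nh^{2t+1}.\tag{2}$$

It shows that (1) is never smaller than $\sqrt{h\log n/(2t+2)}$. Thus, when $\log(1/h)$ is too small to pay for the union bound, the second term of (1), which is there because of the bias, pays for it. It then suffices to control the intervals determined by $n$ cells of equal probability. We allow each interval an error that is affine in its probability. Such a bound can be integrated directly against $|K|$, so signed kernels and kernels of unbounded support need no separate treatment.

The other ingredients are classical. The bias estimate is the one in [4]. The binomial estimate is Chernoff's [3] method. Bounding increments of $F_n-F$ by a grid, monotonicity and binomial tails goes back at least to Bahadur [2]. Up to constants, our Lemma 1 is the case of intervals in the Vapnik–Chervonenkis relative deviation inequalities; see Anthony and Shawe-Taylor [1] and the recent article of Portier [11], who also treats kernel density estimators. Those general inequalities are proved by symmetrization, whereas the case needed here has a direct proof of a few lines, given in the Appendix. What we have not seen elsewhere is the observation that, because of (2), these tools recover the theorem of [4] without loss. The proof of Theorem 1 below uses no result from the articles just cited.

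## 2 Basic notation

Throughout, $X_1,\dots,X_n$ are i.i.d. with law $P$ on $\mathbb R$, and $P_n=n^{-1}\sum_j\delta_{X_j}$. The distribution functions of $P$ and $P_n$ are $F$ and $F_n$, and

$$Z_n:=F_n-F.$$

We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$ and $\log_+=\max(\log,0)$.

For $t>0$ with integer part $[t]$, the space $\mathsf C^t(\mathbb R)$ consists of the functions $f$ with bounded continuous derivatives of orders $0,\dots,[t]$ such that, if $t$ is not an integer, $D^{[t]}f$ is Hölder continuous of exponent $t-[t]$. The norm $\|f\|_{t,\infty}$ is $\sum_{j\le[t]}\|D^jf\|_\infty$, plus the Hölder constant of $D^{[t]}f$ in the noninteger case. We set $\|f\|_{0,\infty}=\|f\|_\infty$.

A kernel is an integrable function $K$ with $\int K=1$. (Symmetry, assumed in [4], will not be needed.) Put

$$m_r:=\int_{\mathbb R}|u|^r|K(u)|\,du,\qquad r\ge0,$$

so that $m_0\ge1$. The kernel has order $r$ if $m_r<\infty$ and $\int u^jK(u)\,du=0$ for all integers $1\le j<r$. Integrating the density estimator $(nh)^{-1}\sum_jK((\cdot-X_j)/h)$ over $(-\infty,x]$ gives

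$$F_n^K(h)(x)=\frac1n\sum_{j=1}^n\int_{-\infty}^{(x-X_j)/h}K(u)\,du=\int_{\mathbb R}K(u)F_n(x-hu)\,du.\tag{3}$$

This is continuous in $(h,x)$, and $F_n$ is right-continuous. Hence the suprema below may be taken over countable sets and are measurable.

## 3 The exponential inequality for the kernel estimator

The following is Theorem 1 of [4], with values for the constants.

**Theorem 1** *Let $P$ have a Lebesgue density $p_0$ that is either bounded (the case $t=0$) or in $\mathsf C^t(\mathbb R)$ for some $t>0$. Let $K$ be a kernel of order $t+1$, and define*

$$A=5m_0+m_1\|p_0\|_\infty,\qquad L=\frac1{8A^2},\qquad\Lambda_0=\max\left(2m_{t+1}\|p_0\|_{t,\infty},\ 12A\sqrt{t+1}\right).$$

*If $n\in\mathbb N$, $h>0$ and $\lambda$ satisfy*

$$h\ge\frac{\log n}{n},\qquad\lambda\ge\Lambda_0\max\left(\sqrt{h\log_+(1/h)},\ \sqrt n\,h^{t+1}\right),\tag{4}$$

*then*

$$\Pr\left(\sqrt n\,\|F_n^K(h)-F_n\|_\infty>\lambda\right)\le2\exp\left\{-L\min\left(h^{-1}\lambda^2,\sqrt n\,\lambda\right)\right\}.\tag{5}$$

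*Proof* Set

$$\varepsilon=\frac{\lambda}{2A\sqrt n},\qquad\theta=\min\left(\frac\varepsilon h,1\right),\qquad s=n\theta\varepsilon=\min\left(\frac{\lambda^2}{4A^2h},\frac{\sqrt n\,\lambda}{2A}\right).$$

Since $2A\ge1$, it is enough to bound the probability in (5) by $2e^{-s/2}$. This is trivial if $s\le1$, so we assume $s>1$, and in particular $1/n<\varepsilon$. By (3) and $\int K=1$,

$$F_n^K(h)(x)-F_n(x)=\int K(u)[F(x-hu)-F(x)]\,du+\int K(u)[Z_n(x-hu)-Z_n(x)]\,du.\tag{6}$$

(a) *The bias.* Let $k$ be the largest integer strictly smaller than $t+1$. The assumption on $p_0$ gives $|D^kF(y)-D^kF(x)|\le\|p_0\|_{t,\infty}|y-x|^{t+1-k}$. By Taylor's formula,

$$\Big|F(x-hu)-F(x)-\sum_{j=1}^k\frac{D^jF(x)}{j!}(-hu)^j\Big|\le\|p_0\|_{t,\infty}|hu|^{t+1}.$$

The sum, which is empty if $t=0$, integrates to zero against $K$. So, by (4), the first integral in (6) is in absolute value at most

$$m_{t+1}\|p_0\|_{t,\infty}h^{t+1}\le\frac{\lambda}{2\sqrt n}.\tag{7}$$

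(b) *The random term.* By Lemma 1 in the Appendix and $1/n<\varepsilon$, outside an event of probability at most $2n^2e^{-s}$ we have

$$|Z_n(y)-Z_n(x)|\le\theta\|p_0\|_\infty|y-x|+5\varepsilon\qquad\text{for all }x,y\in\mathbb R.\tag{8}$$

When (8) holds, since $\theta h\le\varepsilon$, the second integral in (6) is in absolute value at most

$$\theta h\,m_1\|p_0\|_\infty+5m_0\varepsilon\le A\varepsilon=\frac\lambda{2\sqrt n}\tag{9}$$

for every $x$. Hence the probability in (5) is at most $2n^2e^{-s}$.

(c) *The factor $n^2$.* By (4), both $\log(1/h)$ and $nh^{2t+1}$ are at most $\lambda^2/(\Lambda_0^2h)$. Therefore (2) gives

$$\log n\le\frac{(2t+2)\lambda^2}{\Lambda_0^2h}\le\frac{\lambda^2}{64A^2h}=\frac{n\varepsilon^2}{16h}.$$

As $nh\ge\log n$, this also gives $(n\varepsilon)^2=nh\cdot n\varepsilon^2/h\ge16(\log n)^2$. Thus $s=\min(n\varepsilon^2/h,\,n\varepsilon)\ge4\log n$, and so $2n^2e^{-s}\le2e^{-s/2}$. □

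Two consequences follow with no further estimates.

**1. Uniformity in the bandwidth.** The left sides of (7) and (9) decrease if $h$ is replaced by any $g\in(0,h]$ while $\theta$ and $\varepsilon$ are kept fixed. The single event (8) therefore serves for all such $g$, and under the hypotheses of Theorem 1,

$$\Pr\left(\sqrt n\sup_{0<g\le h}\|F_n^K(g)-F_n\|_\infty>\lambda\right)\le2\exp\left\{-L\min\left(h^{-1}\lambda^2,\sqrt n\,\lambda\right)\right\}.\tag{10}$$

In particular, the bound applies to every data-driven bandwidth with values in $(0,h]$. For asymptotic results of this kind, see [8,9].

**2. A DKW-type inequality.** The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's [10] constant reads $\Pr(\sqrt n\|F_n-F\|_\infty>\lambda)\le2e^{-2\lambda^2}$ for all $\lambda>0$. Suppose that $h\le1$ and $\lambda\le\sqrt n$, in addition to (4). Then the minimum in (10) is at least $\lambda^2$, and the triangle inequality yields

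$$\Pr\left(\sqrt n\sup_{0<g\le h}\|F_n^K(g)-F\|_\infty>2\lambda\right)\le4e^{-L\lambda^2}.$$

This is a uniform-in-bandwidth form of inequality (9) in [4].

*Remark 1 (Dependence of the constants)* As in [4], $L$ depends only on $\|p_0\|_\infty$ and $K$. The constant $\Lambda_0$ of [4] involves $t$ through $\|p_0\|_{t,\infty}$ and $m_{t+1}$; see the line after (4) there. Our factor $\sqrt{t+1}$ introduces no further dependence, because $t+1\le c(K)(1+m_{t+1})$ whenever $K$ has order $t+1$. Indeed, if $a:=\int_{|u|>2}|K|>0$, then $m_{t+1}\ge2^{t+1}a\ge(t+1)a$. If $a=0$, then $t$ is bounded in terms of $K$: otherwise $uK(u)$ would be orthogonal to all polynomials on $[-2,2]$, hence zero almost everywhere, contradicting $\int K=1$.

*Remark 2 (Scope of the argument)* Step (c) uses both terms of the maximum in (4). If the random term in (6) is studied on its own, with no condition coming from the bias, our argument gives the order $\sqrt{h\log n/n}$. The methods of [4,7,12] give $\sqrt{h\log(1/h)/n}$, which is smaller when $h$ tends to zero more slowly than every power of $n$. For such bandwidths the second term in (1) dominates, so the difference does not affect Theorem 1. The application to adaptive estimation in [4, Theorem 2] uses Theorem 1 together with separate sup-norm bounds for the density estimator, which are not reconsidered here.

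## 4 Appendix: An inequality for intervals

**Lemma 1** *Let $F$ be continuous, $0<\theta\le1$ and $\varepsilon>0$. With probability at least $1-2n^2e^{-n\theta\varepsilon}$,*

$$|Z_n(y)-Z_n(x)|\le\theta\,|F(y)-F(x)|+\varepsilon+\frac4n\qquad\text{for all }x,y\in\mathbb R.$$

*Proof* Let $J$ be an interval and $p=P(J)$. The variable $nP_n(J)$ is binomial, and $e^a-1-a\le a^2$ for $|a|\le1$. For such $a$,

$$Ee^{an(P_n(J)-p)}=e^{-anp}\left(1+p(e^a-1)\right)^n\le e^{np(e^a-1-a)}\le e^{npa^2}.$$

Markov's inequality with $a=\pm\theta$ shows that

$$|P_n(J)-P(J)|\le\theta P(J)+\varepsilon\tag{11}$$

fails with probability at most $2e^{np\theta^2-n\theta(\theta p+\varepsilon)}=2e^{-n\theta\varepsilon}$.

Since $F$ is continuous, $\mathbb R$ can be cut into $n$ consecutive intervals, or cells, each of probability $1/n$. There are at most $n^2$ nonempty unions of consecutive cells. With probability at least $1-2n^2e^{-n\theta\varepsilon}$, (11) holds for all of them, and it holds trivially for the empty set.

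On this event, let $x<y$ and $I=(x,y]$. Let $I^-$ be the union of the cells contained in $I$, and $I^+$ the union of the cells that meet $I$. Then $I^-\subseteq I\subseteq I^+$, and $I^+\setminus I^-$ consists of at most two cells. Applying (11) to $I^-$ and $I^+$ gives

$$(1-\theta)\Big(P(I)-\frac2n\Big)-\varepsilon\le P_n(I^-)\le P_n(I)\le P_n(I^+)\le(1+\theta)\Big(P(I)+\frac2n\Big)+\varepsilon.$$

Hence $|Z_n(y)-Z_n(x)|=|P_n(I)-P(I)|\le\theta P(I)+\varepsilon+4/n$. □

## References

1. Anthony, M., Shawe-Taylor, J.: A result of Vapnik with applications. Discrete Appl. Math. **47**, 207–217 (1993)
2. Bahadur, R.R.: A note on quantiles in large samples. Ann. Math. Stat. **37**, 577–580 (1966)
3. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Stat. **23**, 493–507 (1952)
4. Giné, E., Nickl, R.: An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. Probab. Theory Relat. Fields **143**, 569–596 (2009)
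5. Giné, E., Nickl, R.: Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. Bernoulli **16**, 1137–1163 (2010)
6. Kiefer, J., Wolfowitz, J.: Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrsch. Verw. Gebiete **34**, 73–85 (1976)
7. Mason, D.M., Shorack, G.R., Wellner, J.A.: Strong limit theorems for oscillation moduli of the uniform empirical process. Z. Wahrsch. Verw. Gebiete **65**, 83–97 (1983)
8. Mason, D.M., Swanepoel, J.W.H.: A general result on the uniform in bandwidth consistency of kernel-type function estimators. TEST **20**, 72–94 (2011)
9. Mason, D.M., Swanepoel, J.W.H.: Uniform in bandwidth limit laws for kernel distribution function estimators. IMS Collect. **9**, 241–253 (2013)
10. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
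11. Portier, F.: A uniform relative deviation inequality for VC-subgraph classes. Preprint, arXiv:2607.11719 (2026)
12. Stute, W.: The oscillation behavior of empirical processes. Ann. Probab. **10**, 86–107 (1982)
13. Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. **126**, 505–563 (1996)
14. Winter, B.B.: Convergence rate of perturbed empirical distribution functions. J. Appl. Probab. **16**, 163–173 (1979)
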